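\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathbb M}
\newcommand{\call}{\mathcal L}
\newcommand{\calf}{\mathcal F}
\newcommand{\bone}{\mathbf 1}
\DeclareMathOperator{\ind}{ind}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\numberwithin{equation}{section}

\title{When do short-dated options reveal rough volatility?\\ A converse expansion and a sharp threshold for jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the short-dated options quoted on one date reveal that volatility is rough. The log-price is an It\^o semimartingale with locally bounded characteristics. Its jumps have activity at most $r\in[1,2)$, and their infinite variation part has regularity $H_\delta\ge0$ in time. Suppose that increments of spot variance over time $T$ have exact order $T^H$ with $H<\frac12$. No volatility equation and no leverage effect are assumed. If $H\le 1-\frac r2+H_\delta$, a calendar spread of characteristic functions on a randomly drawn date has exact order $T^H$, and $H$ can be estimated at a logarithmic rate. The threshold is sharp. Above it, any positive volatility process satisfying Kolmogorov-type moment bounds and a martingale condition can be hidden by jumps of the same class: on almost every date, option prices agree with those of an exponential L\'evy model to all orders in the tenor. We also prove a pathwise identity that needs no scaling assumption. If volatility stays away from zero, the $L^1$-Besov exponent of its path almost surely equals the power-law exponent of the at-the-money term structure, once both are capped at $1-\frac r2$.
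\end{abstract}

\section{Introduction}

Let the log-price of an asset be given, under a pricing measure $\Q$ on a filtered space with the usual conditions, by
\begin{equation}\label{eq:x}
x_t=x_0+\int_0^t\alpha_sds+\int_0^t\sigma_sdW_s+\int_0^t\!\!\int_\R\gamma(s,z)\mu(ds,dz)+\int_0^t\!\!\int_\R\delta(s,z)\widetilde\mu(ds,dz).
\end{equation}
Here $W$ is a Brownian motion, $\mu$ is a Poisson measure with compensator $ds\,\nu(dz)$, and $\widetilde\mu$ is the compensated measure. Write $c=\sigma^2$, and let $\E_t$ and $\Q_t$ denote conditioning on $\calf_t$. The options quoted on date $t$ with tenor $T$ span
\[
\call_{t,T}(u)=\E_t\bigl[e^{iu(x_{t+T}-x_t)/\sqrt T}\bigr].
\]
For small $T$ this is close to $e^{-u^2c_t/2}$, so roughness of volatility in the sense of \cite{GJR} has to be read from the error of this approximation.

Chong and Todorov \cite{CT} expand the error when $\sigma$ is a smooth function of a fractional Volterra process plus a semimartingale. They deduce that the Hurst parameter $H<\frac12$ can be estimated from a few tenors on one date, even under jumps of infinite variation. Their estimator uses the skewness term and therefore requires a leverage effect. Their expansion also requires Volterra dynamics for the volatility of volatility and time regularity of both $\gamma$ and $\delta$. Two questions remain. Do options reveal roughness itself, or only a feature of this class of models? And can roughness always be separated from jumps?

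We answer both without modeling the volatility. Let $r$ bound the jump activity, let $H_\delta\geq0$ be the regularity of $\delta$ in time, and put
\begin{equation}\label{eq:theta}
\theta=1-\frac r2+H_\delta.
\end{equation}
For locally bounded characteristics, our results are as follows.
\begin{enumerate}
\item If the increments of $c$ have exact order $T^H$, with $H<\frac12$ and $H\le\theta$, then on a randomly drawn date a spread between two tenors has exact order $T^H$ (Theorem~\ref{thm:date}).
\item Without any scaling assumption, the Besov exponent of the path of $c$ almost surely equals the exponent of the error made by freezing the coefficients in $\call_{t,T}(u)$, both being capped at $\theta\wedge\frac12$. If $c$ stays away from zero, the same holds for the at-the-money term structure, with cap $1-\frac r2$ (Theorem~\ref{thm:path}).
\item If $H>\theta$, then every positive volatility process with Kolmogorov-type bounds of order $H$ and a martingale stochastic exponential can be hidden. Suitable jumps make the option prices on almost every date equal to those of a L\'evy model up to $O(T^N)$, for all $N$ (Theorem~\ref{thm:hide}).
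\end{enumerate}
Thus $H\le\theta$ is the exact condition under which polynomially many noisy short-dated quotes from one date distinguish all such rough models from L\'evy models (Theorem~\ref{thm:stat}).

The reason for the positive results is that option prices are martingales. Over a time $h\ll T$, implied variance of tenor $T$ moves by about $\sqrt{h/T}\,T^H$, while rough spot variance moves by the larger amount $h^H$. Implied variance therefore cannot track spot variance, and the gap between them is visible in the term structure.

Earlier work mostly goes from a volatility model to option prices. A random term of order $T^H$ in the level of implied volatility is known for fractional models \cite{F17,GS}, and it also appears in \cite{CT}. For continuous prices, Fukasawa \cite{F21,Frev} shows by a stopping argument that H\"older regular volatility rules out a steeper power-law skew at almost every expiry. This is close to the easier half of Theorem~\ref{thm:path}; our main point is the converse. Rough volatility with L\'evy jumps of index $Y$ is studied in \cite{FSV} and in \cite{BV}, where $H=1-Y/2$ is the point at which jumps start to dominate the skew. By Theorem~\ref{thm:date}, such jumps never prevent identification. Only their variation in time can do so. Irregular at-the-money term structures at very short tenors are documented in \cite{BFGR}.

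Several ideas in the proofs have precedents. The smoothing effect of the tenor is noted in \cite{LMPR}. Control of a process through its conditional increments is the principle behind stochastic sewing \cite{Le}. Our passage from smoothing to regularity follows the inverse theorems of approximation theory \cite{BL}. Imitating a Gaussian exponent on a band of frequencies by small jumps is due to Jacod and Rei\ss\ \cite{JR}. Liu \cite{Liu} uses time-varying versions of this device for minimax bounds from returns, where the hidden perturbation shrinks with the sample size. We hide the roughness of one fixed process at all small scales at once.

The generality has a cost. Our estimator converges at a logarithmic rate on a random date, whereas \cite{CT} obtain a polynomial rate on a fixed date within their model.

Section~\ref{sec:setup} lists the assumptions. Sections~\ref{sec:conv} and \ref{sec:hide} state the results on the two sides of the threshold, and Section~\ref{sec:app} applies them to noisy quotes. Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs.

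\section{Setup and assumptions}\label{sec:setup}

All coefficients are defined on $[0,2]$, and $x$ is kept constant afterwards. Options are observed on dates $t\in[0,1]$. Interest rates and dividends are zero. We use jointly measurable versions of conditional expectations that are optional in $t$. Fix $r\in[1,2)$ and $H_\delta\in[0,1]$, and define $\theta$ by \eqref{eq:theta}.

\begin{Assumption}\label{A}
The processes $\alpha,\sigma$ are progressive and $\gamma,\delta$ are predictable. There is a progressive $C_t(z)\ge|\delta(t,z)|$ with the following properties.
\begin{enumerate}
\item The process $K_t=|\alpha_t|+c_t+\int_\R\bigl((|\gamma(t,z)|\wedge1)+C_t(z)^r\bigr)\nu(dz)$ has almost surely bounded paths.
\item If $H_\delta>0$, then $\E_t[|\delta(s,z)-\delta(t,z)|^r]^{1/r}\le C_t(z)(s-t)^{H_\delta}$ for all $t\le s$ and all $z$.
\end{enumerate}
\end{Assumption}

For $H_\delta=0$ nothing is assumed about the dynamics of any coefficient. Finite variation jumps can be placed in $\gamma$, which is never required to be regular. If $\delta$ does not depend on time, one can take $H_\delta=1$.

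Let $\M=\mathrm{Leb}|_{[0,1]}\otimes\Q$, which describes the market on a uniformly drawn date. We write $O_\M$ and $o_\M$ for stochastic orders under $\M$ as $T\to0$. They remain valid if $\Q$ is replaced by a statistical measure $\mathbb P\ll\Q$, or if the date is drawn from any density.

\begin{Assumption}\label{B}
For some $H\in(0,1]$:
\begin{enumerate}
\item $T^{-1}\int_0^T\E_t[|c_{t+h}-c_t|\wedge1]\,dh=O_\M(T^H)$;
\item $T^H/|c_{t+T}-c_t|=O_\M(1)$.
\end{enumerate}
\end{Assumption}

This assumption only says that increments are neither larger nor smaller than $T^H$. For example, let $c=G(v)$, where $G$ is $C^1$ and $G'$ has no zeros. Assumption~\ref{B} holds if $v$ is $H$-self-similar with stationary increments and $v_1$ is integrable and has no atom at zero, whatever the filtration. For $H<\frac12$ it also holds if
\[
v_t=\int_0^t(t-s)^{H-1/2}\eta_s\cdot dB_s+v'_t,
\]
where $B$ is a multivariate Brownian motion, $\eta$ is adapted, bounded, c\`adl\`ag and nowhere zero, and $v'$ is an It\^o semimartingale with bounded characteristics. Indeed, $\E[|v_{t+h}-v_t|\wedge1]\le Ch^H$. Moreover, up to $o_\M(1)$, the variable $T^{-H}(v_{t+T}-v_t)$ is $\calf_t$-conditionally Gaussian with variance $|\eta_t|^2/(2H)$. The dependence between $B$ and $W$ plays no role.

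\section{A converse to the short-time expansion}\label{sec:conv}

Define the unscaled characteristic function and the spot exponent by
\begin{align*}
\Phi_{t,S}(\xi)&=\E_t[e^{i\xi(x_{t+S}-x_t)}],\\
\Psi_t(\xi)&=i\xi\alpha_t-\tfrac12\xi^2c_t+\int_\R\bigl(e^{i\xi(\gamma(t,z)+\delta(t,z))}-1-i\xi\delta(t,z)\bigr)\nu(dz).
\end{align*}
Fix $u>0$ and let $\tau=\tau(T)\in(0,1)$. Our statistic is the calendar spread
\begin{equation}\label{eq:D}
D_{t,T}=-\frac2{u^2}\Bigl(\log|\call_{t,T}(u)|-\frac1\tau\log|\call_{t,\tau T}(u\sqrt\tau)|\Bigr),
\end{equation}
set to $1$ if a logarithm is undefined. Both terms use the frequency $u/\sqrt T$, so $D_{t,T}=0$ if $x$ is a L\'evy process. The same differencing is applied in \cite{CT} to the argument of $\call$.

\begin{theorem}\label{thm:date}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{B}-1, $D_{t,T}=O_\M(T^{H\wedge\theta\wedge1/2})$.
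\item[(ii)] Suppose that Assumption~\ref{B} holds with $H<\frac12$ and $H\le\theta$, and that $\tau\to0$, at any speed. Then $T^H/D_{t,T}=O_\M(1)$. Consequently,
\[
\frac{\log|D_{t,T}|}{\log T}=H+O_\M\Bigl(\frac1{\log(1/T)}\Bigr).
\]
\end{enumerate}
\end{theorem}

For rough volatility, the condition $H\le\theta$ is void if $r=1$ or $H_\delta\ge H$. With no time regularity of the jumps it reads $2H+r\le2$. The corresponding requirement in \cite{CT} is the stronger inequality $H_\delta>H-(\frac2r-1)[(\frac12-H)\wedge\frac14]$, together with a condition on $\gamma$. If the law of $D_{t,T}$ does not depend on $t$, as in a stationary model, the theorem holds on every fixed date.

We now drop Assumption~\ref{B}. For a family of random variables $Z_{t,T}$, define the random index
\[
\ind(Z)=\sup\Bigl\{a\ge0:\ \int_0^b(|Z_{t,2^{-j}}|\wedge1)\,dt=O(2^{-ja})\text{ as }j\to\infty,\text{ for every }b<1\Bigr\}.
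\]
Then $H_c=\ind(c_{t+T}-c_t)$ is the critical exponent of the path of $c$ in the local Besov scale $B^a_{1,\infty}$. With $\mathcal N$ the standard normal distribution function, the at-the-money implied volatility $I_{t,T}$ is defined by
\[
2\mathcal N(I_{t,T}\sqrt T/2)-1=\E_t[(1-e^{x_{t+T}-x_t})^+].
\]

\begin{theorem}\label{thm:path}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item[(i)] Let $Z_{t,T}$ be either $\call_{t,T}(u)-e^{T\Psi_t(u/\sqrt T)}$ or $|\call_{t,T}(u)|-|e^{T\Psi_t(u/\sqrt T)}|$. Then, almost surely,
\[
\ind(Z)\wedge\theta\wedge\tfrac12=H_c\wedge\theta\wedge\tfrac12.
\]
\item[(ii)] If $\inf_{t}c_t>0$ almost surely, then, almost surely,
\[
\ind(I_{t,T}-I_{t,T/2})\wedge(1-\tfrac r2)=H_c\wedge(1-\tfrac r2).
\]
\end{enumerate}
\end{theorem}

For $r=1$, part (ii) covers the whole rough range. The volatility path then has exponent $H<\frac12$ if and only if the absolute slope of the at-the-money term structure, averaged over dates, explodes with exponent $H-\frac12$ in the sense of $\ind$. By part (i), the full characteristic function, which contains the skew, has the same index.

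\section{Jumps that hide rough volatility}\label{sec:hide}

We now start from a given volatility process, with arbitrary dependence on $W$.

\begin{Assumption}\label{C}
The process $\sigma$ is adapted, continuous and strictly positive, and the stochastic exponential of $\int\sigma\,dW$ is a martingale. For some $H\in(0,\frac12]$ and all $p\ge1$, we have $\E[c_0^p]<\infty$ and $\E[|c_s-c_t|^p]\le C_p|s-t|^{pH}$.
\end{Assumption}

Both Assumptions~\ref{B} and \ref{C} hold if $\log c$ is a fractional Brownian motion independent of $W$. They also hold in the rough Bergomi model with flat initial forward variance and nonpositive correlation, where the martingale property is proved in \cite{G}.

For $Y=x_{t+T}-x_t$, let $O_{t,T}(k)$ be $\E_t[(e^k-e^Y)^+]$ if $k\le0$ and $\E_t[(e^Y-e^k)^+]$ if $k>0$. This is the out-of-the-money option price at log-moneyness $k$, in units of the spot price. Let $O^L_{t,T}(k)$ be the same price when $Y$ is the value at time $T$ of a L\'evy process with exponent $\Psi_t$.

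\begin{theorem}\label{thm:hide}
Let Assumption~\ref{C} hold with $H>\theta$. On an extension of the space by an independent Poisson measure, there is a process \eqref{eq:x} with the given $\sigma$ and $W$ such that Assumption~\ref{A} holds, $e^x$ is a martingale, and the following is true. For every $t$ in a deterministic set $\mathcal T\subset[0,1]$ of full Lebesgue measure, almost surely and for all $N$,
\begin{equation}\label{eq:hide}
\sup_{\xi\in\R}|\Phi_{t,T}(\xi)-e^{T\Psi_t(\xi)}|+\sup_{k\in\R}e^{-2|k|}|O_{t,T}(k)-O^L_{t,T}(k)|=O(T^N),\qquad T\to0.
\end{equation}
\end{theorem}

On these dates, no expansion in powers of $T$ can distinguish the model from one with constant volatility. The jumps cancel every term produced by the volatility dynamics, including the leverage term. The theorem concerns short tenors on one date. It does not assert that the two surfaces are exactly equal, and it does not preclude inference from a high-frequency time series.

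\section{Application: Detecting rough volatility from noisy options}\label{sec:app}

Suppose that $e^x$ is a martingale and that on one date $t$ we observe
\[
\widehat O_{t,S}(k)=O_{t,S}(k)(1+\varsigma\,\epsilon_{S,k}),\qquad(S,k)\in\mathcal D_T.
\]
Here $\varsigma>0$ is fixed, and the $\epsilon_{S,k}$ are independent standard normal variables, independent of everything else. We call the deterministic design $\mathcal D_T$ \emph{polynomial} if, for some $M$ and all small $T$, it has at most $T^{-M}$ points, all with $0<S\le T$ and $|k|\le M\log(1/T)$. These are the growth rates used in \cite{CT}.

For estimation we take $\tau=1/\log(1/T)$ and $\mathcal D_T=\{T,\tau T\}\times(T^4\mathbb Z\cap[-2,2])$. The mesh is not optimized. Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $F(y)=e^{iuy/\sqrt T}\zeta(y)$, put
\[
\widehat\Phi_{t,S}=1+T^4\sum_k(F''(k)-F'(k))e^{-k}\widehat O_{t,S}(k).
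\]
Let $\widehat D$ be \eqref{eq:D} with $\widehat\Phi_{t,T}$ and $\widehat\Phi_{t,\tau T}$ in place of the two characteristic functions. By a \emph{L\'evy model} we mean a model with constant deterministic coefficients that satisfies Assumption~\ref{A} and makes $e^x$ a martingale.

\begin{theorem}\label{thm:stat}
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{A} and \ref{B} hold with $H<\frac12$ and $H\le\theta$, let $e^x$ be a martingale, and draw $t$ uniformly and independently. Then
\[
\log|\widehat D|/\log T=H+O_p(1/\log(1/T)).
\]
The probability of $\{|\widehat D|>\sqrt T\}$ tends to $1$ in every such model and to $0$ in every L\'evy model.
\item[(ii)] Let Assumption~\ref{C} hold with $H>\theta$. Consider any polynomial design and any sequence of tests whose rejection probability has limit superior at most $a$ in each L\'evy model. In the model of Theorem~\ref{thm:hide}, the limit superior is also at most $a$, both for each $t\in\mathcal T$ and for a uniformly drawn date.
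\end{enumerate}
\end{theorem}

Part (ii) is stronger than a minimax bound, because one fixed model defeats all tests.

\section{Proof of Theorems~\ref{thm:date} and \ref{thm:path}}\label{sec:p1}

\subsection{Preliminary estimates}

Let $\rho_n=\inf\{t:K_t>n\}\wedge2$, so that $\Q(\rho_n=2)\to1$. Let $\rho\le\rho_n$ be a stopping time. Constants $C$ may depend on $n$ but not on tenors or lags, and $T$ is always small. We write $\Phi^\rho$ for the characteristic function of the stopped process $x^\rho$, whose spot exponent is $\Psi^\rho_t=\Psi_t\bone_{\{t<\rho\}}$. Put
\[
\|Z\|=\int_0^2\E[|Z_t|]\,dt,\qquad\Delta_hZ_t=Z_{t+h}-Z_t,\qquad P_t(S)=\Q_t(t<\rho\le t+S).
\]
Then $\|P(S)\|\le S$ by Fubini's theorem, and on $\{t<\rho\}$,
\begin{equation}\label{eq:loc}
|\Psi_t(\xi)+\tfrac12\xi^2c_t|\le C(1+|\xi|^r),\qquad|\Phi_{t,S}(\xi)-\Phi^\rho_{t,S}(\xi)|\le2P_t(S).
\end{equation}
We often omit the argument $\xi$. The first lemma applies to both $x$ and $x^\rho$.

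\begin{lemma}\label{lem:freeze}
Let $(\bar\Psi_v)_{v\in[s,s']}$ be $\calf_s\otimes\mathcal B(\R)$-measurable, with bounded paths, $\Re\bar\Psi\le0$ and $\E[\int_s^{s'}|\Psi_v-\bar\Psi_v|dv]<\infty$. Then
\[
\Phi_{s,s'-s}-e^{\int_s^{s'}\bar\Psi}=\E_s\Bigl[\int_s^{s'}e^{i\xi(x_v-x_s)+\int_v^{s'}\bar\Psi}\,(\Psi_v-\bar\Psi_v)\,dv\Bigr].
\]
\end{lemma}

\begin{proof}
Let $U_v$ be the exponential in the integrand, so $|U_v|\le1$. By It\^o's formula, $U_v-\int_s^vU(\Psi-\bar\Psi)$ is a local martingale on $[s,s']$. It is dominated by an integrable variable, hence a martingale.
\end{proof}

With $\bar\Psi=0$ we get $|1-\Phi^\rho_{t,S}(\xi)|\le CS$ for $|\xi|\le2$. The truncation inequality for characteristic functions then gives
\begin{equation}\label{eq:tail}
\Q_t(|x^\rho_{t+S}-x^\rho_t|>1)\le CS.
\end{equation}
The next lemma is the smoothing estimate described in the introduction.

\begin{lemma}\label{lem:smooth}
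Let $0<h\le\ell\le T$ and $\xi\in\R$. Let $\bar\Psi$ be progressive, with $\Re\bar\Psi\le0$ and $\ell(|\bar\Psi_t|+|\Psi^\rho_t|)\le A$ for a constant $A$. Put
\[
w_t=\E_t\Bigl[\int_t^{t+T+\ell}|e^{(t+T-v)\bar\Psi_t}|\,|\Psi^\rho_v-\bar\Psi_t|\,dv\Bigr].
\]
For $p\in(0,1)$ and $\lambda>0$, with $C$ depending only on $A$ and $p$,
\begin{align}
\M(|\Delta_h\Phi^\rho_{t,T}|>\lambda)&\le\ell+\int\Bigl[1\wedge C\bigl(\lambda^{-1}\sqrt{h/\ell}\,w_t\bigr)^p\Bigr]d\M,\label{eq:s1}\\
\|\Delta_h\Phi^\rho_{\cdot,T}\|&\le2\ell+C\bigl(\sqrt{h/\ell}\,\|w\|\bigr)^p.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Fix $t$ and drop the superscript $\rho$. For $s\in[t,t+\ell]$, define
\[
Y_v=e^{i\xi x_v+(t+T-v)\bar\Psi_t}(\Psi_v-\bar\Psi_t),\qquad J_s=e^{(s-t)\bar\Psi_t}\int_s^{s+T}Y_v\,dv,\qquad N_s=\E_s[J_s].
\]
By Lemma~\ref{lem:freeze},
\begin{equation}\label{eq:rep}
\Phi_{s,T}=e^{T\bar\Psi_t}+e^{-i\xi x_s}N_s.
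\end{equation}
Let $Y^*=\int_t^{t+T+\ell}|Y_v|dv$, so that $\E_t[Y^*]=w_t$. On $[t,t+\ell]$ we have $|J|\le Y^*$, and the total variation of $J$ is at most $(A+1)Y^*$.

Put $m=\lfloor\ell/h\rfloor$ and $t_j=t+jh$. Write $N_{t_j}-N_{t_{j-1}}=a_j+d_j$ with $a_j=\E_{t_{j-1}}[J_{t_j}-J_{t_{j-1}}]$. The $d_j$ are martingale differences, and
\[
\E_t\Bigl[\sum_{j=1}^m|a_j|\Bigr]\le(A+1)w_t,\qquad\E_t\Bigl[\Bigl|\sum_{j=1}^md_j\Bigr|\Bigr]\le(A+3)w_t.
\]
Burkholder's inequality \cite[Theorem 3.1]{B} states that, for finitely many real martingale differences, $\Sigma=(\sum_j|d_j|^2)^{1/2}$ satisfies $y\,\Q(\Sigma>y)\le3\E[|\sum_jd_j|]$ for all $y>0$. We apply it conditionally on $\calf_t$ to the real and imaginary parts and integrate the tail. This gives $\E_t[\Sigma^p]\le Cw_t^p$.

Next let $b_j=|N_{t_{j-1}}|\,|e^{-i\xi x_{t_j}}-e^{-i\xi x_{t_{j-1}}}|$. Given $\calf_{t_{j-1}}$, the second factor has second moment $2\Re(1-\Phi_{t_{j-1},h})\le2Ah/\ell$. Hence $\E_t[b_j]\le\sqrt{2Ah/\ell}\,w_t$. By \eqref{eq:rep} and the Cauchy--Schwarz inequality,
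\[
B_t:=\frac1m\sum_{j=1}^m|\Phi_{t_j,T}-\Phi_{t_{j-1},T}|\le\frac{\Sigma}{\sqrt m}+\frac1m\sum_{j=1}^m(|a_j|+b_j).
\]
Since $1/m\le2h/\ell$, we obtain $\E_t[B_t^p]\le C(\sqrt{h/\ell}\,w_t)^p$.

Finally, shift the date by $(j-1)h\le\ell$ and average over $j$. This yields
\[
\M(|\Delta_h\Phi_{t,T}|>\lambda)\le\ell+\int[1\wedge(B_t/\lambda)]\,d\M,\qquad\|\Delta_h\Phi_{\cdot,T}\|\le2\ell+\|B\|.
\]
The claims follow from $1\wedge y\le1\wedge y^p$, from $B_t\le2$, and from Jensen's inequality.
\end{proof}

Until the proof of Theorem~\ref{thm:path}(ii), $u$ is fixed and $\xi=u/\sqrt T$. Define
\[
\chi_t=T\Psi_t(\xi)+\tfrac12u^2c_t,\qquad\varepsilon_T=\sqrt T+\sup_{h\le2T}\|\Delta_h\chi_t\bone_{\{t+h<\rho\}}\|.
\]

\begin{lemma}\label{lem:jump}
We have $\varepsilon_T=O(\sqrt T)+o(T^\theta)$.
\end{lemma}

\begin{proof}
Let $\psi(y)=e^{iy}-1-iy$, so that $|\psi(y)|\le2(|y|\wedge y^2)\le2|y|^r$. Put $\varphi_t=\int\psi(\xi\delta(t,z))\nu(dz)$. On $\{t<\rho\}$ we have $|\chi_t-T\varphi_t|\le C\sqrt T$ and $T|\varphi_t|\le CT^{1-r/2}$. This settles the case $r=1$. For $r>1$, dominated convergence gives
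\[
\eta_T:=\xi^{-r}\Bigl\|\bone_{\{t<\rho\}}\int\bigl(\xi C_t(z)\wedge\xi^2C_t(z)^2\bigr)\nu(dz)\Bigr\|\to0.
\]
If $H_\delta=0$, we use $\|\Delta_h\varphi_t\bone_{\{t+h<\rho\}}\|\le4\xi^r\eta_T$. If $H_\delta>0$, we use the identity $\psi(a)-\psi(b)=\psi'(b)(a-b)+e^{ib}\psi(a-b)$, where $|\psi'(b)|\le2\wedge|b|$. Together with Assumption~\ref{A}-2, it gives
\[
\|\Delta_h\varphi_t\bone_{\{t+h<\rho\}}\|\le C\xi^r(\eta_Th^{H_\delta}+h^{rH_\delta}).
\]
In both cases, multiplication by $T$ gives $o(T^\theta)$, uniformly in $h\le2T$.
\end{proof}

For $S\le2T$, let $\bar w_t(S)=\E_t[\int_t^{t+S}|\Psi^\rho_v-\Psi^\rho_t|dv]$. Since $T|\Psi^\rho|\le C$, splitting according to whether $v<\rho$ gives
\begin{equation}\label{eq:w}
\frac TS\,\bar w_t(S)\le\frac CS\int_0^S\E_t[|\Delta_hc_t|\bone_{\{t+h<\rho\}}]\,dh+e_t(S),\qquad\|e(S)\|\le C\varepsilon_T.
\end{equation}
By Lemma~\ref{lem:freeze} and \eqref{eq:loc},
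\begin{equation}\label{eq:direct}
|\Phi_{t,S}-e^{S\Psi_t}|\le\bar w_t(S)+2P_t(S)\quad\text{on }\{t<\rho\}.
\end{equation}
Moreover, Lemma~\ref{lem:smooth} applies with $\ell=T$ and $\bar\Psi=\Psi^\rho$, and then $w_t\le C\bar w_t(2T)$.

\subsection{Proof of Theorem~\ref{thm:date}}

Take $\rho=\rho_n$. It suffices to prove the claims on $\Omega_n=\{\rho_n=2\}$ for each $n$, and all orders below are understood on this event. By \eqref{eq:w} and Assumption~\ref{B}-1, $\bar w_t(S)=(S/T)\,O_\M(S^H+\varepsilon_T)$ for any $S=S(T)\le2T$. Also $P_t(S)=(S/T)\,O_\M(T)$. As $|S\Psi_t|\le C$, we can take logarithms in \eqref{eq:direct} and find
\begin{equation}\label{eq:log}
-\frac{2T}{u^2S}\log|\Phi_{t,S}|=c_t-\frac2{u^2}\Re\chi_t+O_\M(S^H+\varepsilon_T).
\end{equation}
Subtracting the cases $S=T$ and $S=\tau T$ and using Lemma~\ref{lem:jump} proves (i).

In (ii), Lemma~\ref{lem:jump} gives $\varepsilon_T=o(T^H)$, including when $H=\theta$. Put
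\[
R_t=-\frac2{u^2}\log|\Phi_{t,T}|-c_t+\frac2{u^2}\Re\chi_t.
\]
By \eqref{eq:log} with $S=\tau T$, we have $D_{t,T}=R_t+o_\M(T^H)$. So we must show that $T^H/R_t=O_\M(1)$.

Suppose not. Then there are $\pi_0>0$ and sequences $T\to0$ and $\eta\to0$ along which $\M(\Omega_n\cap\{|R_t|\le\eta T^H\})\ge\pi_0$. Choose $\iota\to0$ so slowly that $\eta+T^{-H}\varepsilon_T=o(\iota^H)$, and define
\[
E_j=\Omega_n\cap\{|R_{t+j\iota T}|\le\eta T^H\},\qquad j=0,1,2,\dots
\]
Fix $j\ge1$ and let $h=j\iota T$. Since $\bar w_t(2T)=O_\M(T^H)$, inequalities \eqref{eq:s1} and \eqref{eq:loc} give
\[
\Delta_h\Phi_{t,T}=O_\M(\sqrt{h/T}\,T^H+T)=o_\M(h^H).
\]
The last step uses $H<\frac12$. By \eqref{eq:direct}, $|\Phi_{t,T}|$ is bounded away from zero outside a set of vanishing measure, so the same bound holds for $\Delta_h\log|\Phi_{t,T}|$. Also $\Delta_h\chi_t=O_\M(\varepsilon_T)=o_\M(h^H)$. Therefore
\[
\Delta_hc_t=-\Delta_hR_t+o_\M(h^H).
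\]
On $E_0\cap E_j$ we have $|\Delta_hR_t|\le2\eta T^H=o(h^H)$. Assumption~\ref{B}-2 now forces $\M(E_0\cap E_j)\to0$.

A shift of the date by $i\iota T$ changes the measure of a set by at most $i\iota T$. Hence $\M(E_i\cap E_j)\to0$ for all $i\ne j$, and $\liminf\M(E_j)\ge\pi_0$ for all $j$. Taking more than $1/\pi_0$ of these sets contradicts the fact that $\M$ is a probability measure.\qed

\subsection{Proof of Theorem~\ref{thm:path}}

Let $Z_{t,T}$ be progressive in $t$. For a stopping time $\rho\le\rho_n$, put
\[
\varpi(T)=\sup_{h\le T}\|\Delta_hc_t\bone_{\{t+h<\rho\}}\|,\qquad g(T)=\|(|Z_{t,T}|\wedge1)\bone_{\{t<\rho\}}\|.
\]

\begin{lemma}\label{lem:inv}
Let $\vartheta\in(0,\frac12]$. Suppose that for every $n$, every $\rho\le\rho_n$ and every small $\epsilon>0$ there is $C$ such that, for all small $T$ and all $h\le T$,
\begin{align}
g(T)&\le C\bigl(\varpi(2T)+T^{\vartheta-\epsilon}\bigr),\label{eq:J}\\
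\varpi(h)&\le C\Bigl(g(T)+T^{\vartheta-\epsilon}+\bigl(\sqrt{h/T}\,\varpi(2T)\bigr)^{1-\epsilon}\Bigr).\label{eq:B}
\end{align}
Then $\ind(Z)\wedge\vartheta=H_c\wedge\vartheta$ almost surely.
\end{lemma}

\begin{proof}
Fix a rational $a\in(0,\vartheta)$. The processes
\[
A^h_b=\int_0^{(b-h)^+}|\Delta_hc_t|\,dt,\qquad\Gamma^T_b=\int_0^b(|Z_{t,T}|\wedge1)\,dt
\]
start at zero and are adapted, continuous and nondecreasing in $b$.

First take $\rho=\rho_n\wedge\inf\{b:A_b^{2^{-j}}>n2^{-ja}\text{ for some }j\ge1\}$. The map $h\mapsto A^h_\rho$ is subadditive and continuous. Binary expansion of $h$ thus gives $A^h_\rho\le Ch^a$, and \eqref{eq:J} yields $g(T)=O(T^a)$. Hence $\sum_j2^{ja'}\Gamma_\rho^{2^{-j}}$ has finite mean for all $a'<a$. On $\{H_c>a\}$, for each $b<1$ we have $\rho\ge b$ once $n$ is large. So $\ind(Z)\ge a$ almost surely on this event.

Conversely, define $\rho$ with $\Gamma$ in place of $A$, so that $g(2^{-j})\le n2^{-ja}$. Let $s$ be the supremum of all $s'\in[0,a]$ with $\varpi(h)=O(h^{s'})$; the value $s'=0$ is admissible. Suppose that $s<a$. Choose $\lambda\in(s/a,1)$ and apply \eqref{eq:B} with a dyadic $T\asymp h^\lambda$ and small $\epsilon$. We get $\varpi(h)=O(h^{s'})$ for every
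\[
s'<\min\{\lambda a,\ (1-\lambda)/2+\lambda s\}.
\]
This minimum exceeds $s$, because $s<\frac12$. Hence $s=a$. It follows that $\sum_j2^{ja'}A_\rho^{2^{-j}}$ has finite mean for all $a'<a$. As before, $H_c\ge a$ almost surely on $\{\ind(Z)>a\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}(i)]
Let $\vartheta=\theta\wedge\frac12$, so that $\varepsilon_T=O(T^\vartheta)$. For both choices of $Z$, \eqref{eq:J} follows from \eqref{eq:w} and \eqref{eq:direct}. On $\{t+h<\rho\}$, the numbers $|e^{T\Psi_t}|$ and $|e^{T\Psi_{t+h}}|$ lie in $[e^{-C},1]$. Therefore $|\Delta_hc_t|$ is at most a constant times
\[
(|Z_{t,T}|\wedge1)+(|Z_{t+h,T}|\wedge1)+P_t(T)+P_{t+h}(T)+|\Delta_h\chi_t|+|\Delta_h\Phi^\rho_{t,T}|.
\]
We bound the last term by \eqref{eq:s2}, with $p=1-\epsilon$ and $\|w\|\le C(\varpi(2T)+T^\vartheta)$. This gives \eqref{eq:B}, and Lemma~\ref{lem:inv} applies.
\end{proof}

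\begin{proof}[Proof of Theorem~\ref{thm:path}(ii)]
Add $1/c_t$ to $K_t$, so that $1/n\le c_t\le n$ for $t<\rho$. Let $\vartheta=1-\frac r2$ and $Z_{t,T}=I_{t,T}-\sqrt{c_t}$. In this proof $u$ varies, and constants do not depend on it.

\emph{Step 1: Fourier representation.} Let $\phi(y)=(1-e^y)^+\zeta(y)$, with $\zeta$ as in Section~\ref{sec:app}, and put $\Pi_t=\sqrt{2\pi/T}\,\E_t[\phi(x^\rho_{t+T}-x^\rho_t)]$. By \eqref{eq:tail}, on $\{t<\rho\}$ this differs from $\sqrt{2\pi/T}$ times the at-the-money put price by at most $CT^{-1/2}(P_t(T)+T)$. The map $I\mapsto\sqrt{2\pi/T}\,(2\mathcal N(I\sqrt T/2)-1)$ is increasing and equals $I+O(T)$ on $[0,\sqrt n+2]$. Hence
\begin{equation}\label{eq:gPi}
g(T)=\|(|\Pi_t-\sqrt{c_t}|\wedge1)\bone_{\{t<\rho\}}\|+O(\sqrt T).
\end{equation}
The function $\phi$ has compact support and $\phi''$ is a finite measure, so its Fourier transform is bounded by $C/(1+\xi^2)$. Fourier inversion gives a complex measure $m_T$ with
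\[
\Pi_t=\int\Phi^\rho_{t,T}(u/\sqrt T)\,m_T(du),\qquad|m_T|(du)\le\frac{C\,du}{T+u^2}.
\]
Since $|\phi(y)-(-y)^+|\le Cy^2$, the same inversion for a Gaussian law gives $\int e^{-u^2c_t/2}m_T(du)=\sqrt{c_t}+O(\sqrt T)$ on $\{t<\rho\}$.

\emph{Step 2: The bound \eqref{eq:J}.} For $\xi=u/\sqrt T$, take $\bar\Psi_t=-\frac12\xi^2c_t\bone_{\{t<\rho\}}$ and $\ell=T/(1\vee u^2)$. The hypotheses of Lemma~\ref{lem:smooth} hold with $A$ independent of $u$. On $\{t<\rho\}$, the exponential weight in $w_t$ is at most $Ce^{-(t+T-v)^+\xi^2/(2n)}$, whose integral over $[t,t+T+\ell]$ is at most $C\ell$. On $\{t\ge\rho\}$ we have $w_t=0$. By \eqref{eq:loc},
\[
\|w\|\le C\ell\bigl(\xi^2(\varpi(2T)+T)+1+|\xi|^r\bigr)\le C\,\Xi(u),
\]
where $\Xi(u)=(u^2\wedge1)\varpi(2T)+(|u|\wedge1)T^\vartheta+T$. Lemma~\ref{lem:freeze} gives $|\Phi^\rho_{t,T}-e^{T\bar\Psi_t}|\le w_t$. Integrating against $|m_T|$ and using \eqref{eq:gPi}, we find $g(T)\le C(\varpi(2T)+T^\vartheta\log(1/T))$.

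\emph{Step 3: The bound \eqref{eq:B}.} With $p=1-\epsilon$ and $h\le T$, we claim that
\[
\|\Delta_h\Phi^\rho_{\cdot,T}(\xi)\|\le2T+C\bigl((1\vee|u|)\sqrt{h/T}\,\Xi(u)\bigr)^p.
\]
For $h\le\ell$ this follows from \eqref{eq:s2}. If $h>\ell$, then $|u|\ge|u|\sqrt{h/T}>1$. In this case the left side is at most $2\|w\|+\|\Delta_he^{T\bar\Psi}\|\le C\,\Xi(u)\le C\,\Xi(u)^p$, because $y\mapsto e^{-u^2y/2}$ is Lipschitz on $[1/n,\infty)$ uniformly in $u$. This proves the claim. Since $\int|u|^p(T+u^2)^{-1}du=CT^{-\epsilon/2}$, integration against $|m_T|$ gives
\[
\|\Delta_h\Pi\|\le C\bigl(\sqrt{h/T}\,\varpi(2T)\bigr)^p+CT^{\vartheta-\epsilon}.
\]
On $\{t+h<\rho\}$ we have $|\Delta_hc_t|\le C(|\Delta_h\sqrt{c_t}|\wedge1)$. The triangle inequality and \eqref{eq:gPi} now give \eqref{eq:B}.

\emph{Step 4: Two tenors.} Lemma~\ref{lem:inv} proves the assertion for $Z$. Continuity of translations in $L^1$ gives $\varpi(T)\to0$. By Step 2, $\int_0^1(|Z_{t,2^{-j}}|\wedge1)dt$ therefore tends to zero in probability, and almost surely along a subsequence. Since $I_{t,T}-I_{t,T/2}=Z_{t,T}-Z_{t,T/2}$, telescoping over dyadic tenors shows that this spread has the same index as $Z$.
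\end{proof}

\section{Proof of Theorem~\ref{thm:hide}}\label{sec:p2}

We split $c$ into layers. Layer $j$ is known a time $2^{-j}$ in advance and is constant near almost every date. We then offset it by jumps somewhat smaller than $2^{-j/2}$.

Since $\theta<H\le\frac12$, we have $r>1$. We can choose $\beta\in(1,r)$, $H_\delta<H_1<H_2<H$ and $\frac12<q_1<q_2<q$ such that
\begin{equation}\label{eq:par}
H_1-H_\delta>q(2-\beta).
\end{equation}
By Kolmogorov's criterion, $|c_s-c_t|\le\Lambda|s-t|^{H_2}$ for a random variable $\Lambda\ge1$ with all moments finite.

\emph{Step 1: The layers.} Fix $a\in(H_\delta/H_1,1)$. Let $\mathcal C\subset[0,1]$ be the symmetric Cantor set with ratio $2^{-1/a}$. Its $\epsilon$-neighborhood has length $O(\epsilon^{1-a})$, and its Cantor function $\pi$ is $a$-H\"older. Extend $\pi$ by $\pi(y+1)=\pi(y)+1$, and put $\pi_j(t)=2^{-j}(\pi(2^jt)-2)^+$. Then
\begin{equation}\label{eq:delay}
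t-3\cdot2^{-j}\le\pi_j(t)\le(t-2^{-j})^+.
\end{equation}
Let $\mathcal T$ be the set of $t\in[0,1]$ for which
\[
\epsilon_t:=\inf_{j\ge1}j^{2/(1-a)}\operatorname{dist}(2^jt,\mathcal C+\mathbb Z)>0.
\]
It has full measure, since $\mathrm{Leb}\{t:\epsilon_t<\epsilon\}\le C\epsilon^{1-a}\sum_jj^{-2}$. For $t\in\mathcal T$,
\begin{equation}\label{eq:flat}
\pi_1,\dots,\pi_n\text{ are constant on }[t,\,t+\epsilon_tn^{-2/(1-a)}2^{-n}].
\end{equation}

Put $c^j_t=c_{\pi_j(t)}$ and $d_j=c^j-c^{j-1}$, so that $c=c^n+\sum_{j>n}d_j$ and $|d_j|\le C\Lambda2^{-jH_2}$. Let $\bar d_j$ be the projection of $d_j$ onto $[-2^{-jH_1},2^{-jH_1}]$. For every $p\geq1$,
\begin{equation}\label{eq:clip}
|d_j-\bar d_j|\le|d_j|\,(2^{jH_1}|d_j|)^p\le C_p\Lambda^{p+1}2^{-jp(H_2-H_1)}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:dh}
|\bar d_j(s)-\bar d_j(t)|\le C\Lambda2^{-jH_1}(2^j|s-t|)^{H_\delta}.
\end{equation}
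For $2^j|s-t|\le1$ this follows from the H\"older bounds on $\pi$ and $c$. Otherwise it follows from $|\bar d_j|\le2^{-jH_1}$.

\emph{Step 2: The jumps.} Let $\kappa$ be a real, even Schwartz function whose Fourier transform equals $1$ near zero. Thus $\int\kappa=1$, and all its higher moments vanish. With $\lambda_j=2^{qj}$, define
\[
f(y)=|y|^{-1-\beta}e^{-3|y|},\qquad g_j(y)=y^{-2}\lambda_j\kappa(\lambda_jy)\bone_{\{0<|y|\le1\}}.
\]
Since $|y|^{\beta-1}\kappa(y)$ is bounded, $|g_j|\le C\lambda_j^{2-\beta}f$. By \eqref{eq:par}, we can fix $J\ge1$ so large that the functions
\[
f^n_t=f-\sum_{J<j\le n}\bar d_j(t)g_j,\qquad J\le n\le\infty,
\]
all lie between $f/2$ and $3f/2$. Write $f_t=f_t^\infty$. By \eqref{eq:par} and \eqref{eq:dh}, $|f_s-f_t|\le C\Lambda|s-t|^{H_\delta}f$.

For $y>0$, let $U_t(y)=\int_y^\infty f_t$ and $U(y)=\int_y^\infty f$. Take an independent Poisson measure with $\nu=\mathrm{Leb}$, and set $x_0=0$, $\gamma=0$ and
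\[
\delta(t,z)=\operatorname{sgn}(z)U_t^{-1}(|z|),\qquad\alpha_t=-\tfrac12c_t-\int(e^y-1-y)f_t(y)\,dy,
\]
with $\delta(t,0)=0$. The function $\delta$ is adapted and continuous in $t$, and the spot L\'evy density of $x$ is $f_t$.

From $U(y)\le yf(y)/\beta$ we get $-d\log U_t/d\log y\ge\beta/3$. We also have $|\log U_t-\log U|\le\log2$ and $|\log U_s-\log U_t|\le C\Lambda|s-t|^{H_\delta}$. With $\delta_0(z)=U^{-1}(|z|)$, it follows that
\[
|\delta(t,z)|\le C\delta_0(z),\qquad|\delta(s,z)-\delta(t,z)|\le C\Lambda|s-t|^{H_\delta}\delta_0(z).
\]
As $\int\delta_0^r\,dz=\int|y|^rf\,dy<\infty$, Assumption~\ref{A} holds with $C_t(z)=C\,\E_t[\Lambda^r]^{1/r}\delta_0(z)$.

The positive local martingale $e^x$ is the stochastic exponential of $\int\sigma\,dW$ times a jump factor. Given the original $\sigma$-field, this factor has mean one by the exponential formula for Poisson measures. So $\E[e^{x_t}]=1$, and $e^x$ is a martingale.

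\emph{Step 3: Cancellation.} Put
\[
G_\xi(y)=\frac{e^{i\xi y}-1-i\xi(e^y-1)}{y^2}=-\int_0^1(1-v)(\xi^2e^{i\xi vy}+i\xi e^{vy})\,dv,
\]
and define $\Psi^n_t(\xi)=G_\xi(0)c^n_t+\int G_\xi(y)y^2f^n_t(y)\,dy$. The same formula with $c_t$ and $f_t$ gives $\Psi_t(\xi)$. Since $f_t^n\ge0$, we have $\Re\Psi^n_t(\xi)\le-\frac12\xi^2c^n_t$. Moreover,
\[
\Psi_t(\xi)-\Psi^n_t(\xi)=\sum_{j>n}\Bigl(\bar d_j(t)e_j(\xi)+G_\xi(0)\bigl(d_j(t)-\bar d_j(t)\bigr)\Bigr),
\]
where $e_j(\xi)=G_\xi(0)-\int_{-1}^1G_\xi(y)\lambda_j\kappa(\lambda_jy)\,dy$.

On $[-1,1]$, the $m$th derivative of $G_\xi$ is at most $C_m(1+|\xi|)^{m+2}$ in modulus. Its Taylor polynomial of degree $m-1$ at zero integrates to $G_\xi(0)$ against $\lambda_j\kappa(\lambda_jy)$ over $\R$. Both the Taylor remainder on $|y|\le1$ and the polynomial on $|y|>1$ are bounded by $C_m(1+|\xi|)^{m+2}|y|^m$. Hence $|e_j(\xi)|\le C_m(1+|\xi|)^{m+2}\lambda_j^{-m}$ for all $m\ge1$. Combining this with \eqref{eq:clip} and $q_2<q$, we find for each $N$ an integrable $\Lambda_N$ such that
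\begin{equation}\label{eq:cancel}
\sup_t|\Psi_t(\xi)-\Psi^n_t(\xi)|\le\Lambda_N2^{-nN}\qquad\text{for }n\ge J\text{ and }|\xi|\le2^{q_2n}.
\end{equation}

\emph{Step 4: Characteristic functions.} Fix $t\in\mathcal T$. Given $T$ and $\xi$, put $l=T\wedge|\xi|^{-1/q_1}$ and $s=t+T-l$. Let $n$ be the least integer with $2^{q_2n}\ge l^{-q_1}$. Then $|\xi|\le2^{q_2n}$ and $\frac12l^{q_1/q_2}<2^{-n}\le l^{q_1/q_2}$. For small $T$, uniformly in $\xi$, we thus have $n\ge J$ and $l\le2^{-n}$. By \eqref{eq:delay}, $(\Psi^n_v)_{v\in[s,t+T]}$ is $\calf_s$-measurable. Lemma~\ref{lem:freeze} and \eqref{eq:cancel} give
\begin{equation}\label{eq:last}
\Bigl|\Phi_{s,l}(\xi)-\exp\Bigl(\int_s^{t+T}\Psi^n_v(\xi)\,dv\Bigr)\Bigr|\le\E_s[\Lambda_N]\,T^{Nq_1/q_2}.
\end{equation}

Suppose that $l=T$, so $s=t$. For small $T$, \eqref{eq:flat} shows that $\Psi^n_v=\Psi^n_t$ on $[t,t+T]$. By \eqref{eq:last} and \eqref{eq:cancel}, $\Phi_{t,T}(\xi)-e^{T\Psi_t(\xi)}$ is then smaller than every power of $T$.

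Suppose that $l<T$. Then $T\xi^2\ge l\xi^2\ge T^{1-2q_1}$. For $v\in[s,t+T]$ we have $|\pi_n(v)-t|\le4T^{q_1/q_2}$. So $c^n_v\ge c_t/2$ on this interval unless $8\Lambda T^{H_2q_1/q_2}>c_t$. Since $|\Phi_{t,T}|\le\E_t[|\Phi_{s,l}|]$, \eqref{eq:last} yields
\[
|\Phi_{t,T}(\xi)|\le e^{-c_tT^{1-2q_1}/4}+\Q_t\bigl(8\Lambda T^{H_2q_1/q_2}>c_t\bigr)+\E_t[\Lambda_N]\,T^{Nq_1/q_2}.
\]
The first term also bounds $|e^{T\Psi_t(\xi)}|$. Now $c_t>0$, $q_1>\frac12$, $\Lambda$ has all moments and $N$ is arbitrary. This proves the bound on the first supremum in \eqref{eq:hide}. With a regular conditional law of $x$, the estimates hold simultaneously for rational $T$ and $\xi$, and they extend to all values by right-continuity.

\emph{Step 5: Option prices.} In both models $e^Y$ has mean one, so by put--call parity it suffices to compare puts. For $b\in(0,1)$, let $\phi_b(y)=(e^k-e^y)^+e^{b(y-k)}$. This differs from the put payoff by at most $e^kb(|k|+|y|)$. Its Fourier transform has modulus $e^k/(|b-i\xi|\,|1+b-i\xi|)$, whose integral is at most $Ce^k/b$. The first absolute moments of both laws of $Y$ stay bounded as $T\to0$. By Step 4, the put prices therefore differ by $e^k(1+|k|)\,O(b+T^{2N}/b)$, uniformly in $k$. Taking $b=T^N$ completes the proof.\qed

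\section{Proofs for Section~\ref{sec:app}}\label{sec:p3}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(i)]
Let $S\in\{T,\tau T\}$ and $Y=x_{t+S}-x_t$. Taylor's formula in the variable $e^Y$, together with $\E_t[e^Y]=1$, gives the spanning identity of \cite{CM}:
\[
\E_t[F(Y)]=1+\int_{-2}^2(F''(k)-F'(k))e^{-k}O_{t,S}(k)\,dk.
\]
The left side differs from $\Phi_{t,S}(u/\sqrt T)$ by at most $\Q_t(|Y|>1)$. This is $O_\M(T)$ by \eqref{eq:tail} and $\|P(S)\|\le S$. On $[-2,2]$, the function $O_{t,S}$ is bounded by $1$ and is $e^2$-Lipschitz. The integrand is thus $CT^{-3/2}$-Lipschitz, and the Riemann sum has error $O(T^{5/2})$. The noise in $\widehat\Phi_{t,S}$ is conditionally centered, with variance at most $CT^8\cdot T^{-4}\cdot T^{-2}=CT^2$.

Hence $\widehat\Phi_{t,S}-\Phi_{t,S}=O_p(T)$. By \eqref{eq:direct}, $|\Phi_{t,S}|$ is bounded away from zero in probability, so $\widehat D-D_{t,T}=O_p(T\log(1/T))$. The claims follow from Theorem~\ref{thm:date} and from $D_{t,T}=0$ in L\'evy models.
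\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(ii)]
Fix $t\in\mathcal T$ and condition on $\calf_t$. Then $\Psi_t$ is the exponent of a fixed L\'evy model, whose L\'evy density equals $f$ on $\{|y|>1\}$.

In this model, consider the following event on $[0,S]$. There is exactly one jump of modulus above $1$, it lies on the side of the strike and has modulus in $[|k|+2,|k|+3]$, and the rest of the increment lies in $[-1,1]$. For small $S$, this event has probability at least $C^{-1}Se^{-4|k|}$. On it the option pays at least $e^{-|k|}/2$. Thus $O^L_{t,S}(k)\ge C^{-1}Se^{-5|k|}$, and \eqref{eq:hide} gives, almost surely,
\[
\sum_{(S,k)\in\mathcal D_T}\Bigl|\frac{O_{t,S}(k)}{O^L_{t,S}(k)}-1\Bigr|=O(T^{N-1-8M}).
\]
This tends to zero for large $N$.

For $m,m'>0$, the total variation distance between the normal laws $N(m,\varsigma^2m^2)$ and $N(m',\varsigma^2m'^2)$ is at most $C_\varsigma|m/m'-1|$. So the conditional law of the data approaches, in total variation, their law in this L\'evy model. The conditional rejection probability therefore has limit superior at most $a$, almost surely. The reverse Fatou lemma, applied under $\Q$ or under $\M$, finishes the proof.
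\end{proof}

\end{document}
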